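# Ratio estimators of Sobol' indices for stochastic models cannot avoid the trade-off between explorations and repetitions

Claude

*Autonomous unpublished manuscript*

## Abstract

A Sobol' index of a stochastic model is usually estimated by dividing one polynomial statistic of the model runs by another. With $T$ runs, nested Monte Carlo gives a mean squared error of order $T^{-2/3}$, although the numerator and the denominator can each be estimated at rate $T^{-1}$. We ask whether another design, or other statistics, would close this gap. We consider all non-adaptive designs and all ratios of polynomials of bounded degree whose denominator either estimates the variance or has degree at most three. If such a ratio has root mean squared error $\varepsilon$ on all models with bounded mean response and noise level $\rho$, then its design contains, with probability at least one half, of the order of $\varepsilon^{-2}$ distinct inputs, each repeated of the order of $\rho/\varepsilon$ times or more. The regularized nested Monte Carlo estimator is shown to attain this bound. For mean responses with Hölder smoothness $s$ in dimension $p$, the optimal mean squared error is of order $(\rho/T)^{2(p+4s)/(3p+4s)}+\rho/T$. An algorithm attaining it is given. Its indices are nonnegative and sum to one.

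## 1. Introduction

The output of a stochastic model varies both with its uncertain inputs and from run to run. A common form of sensitivity analysis averages out the second source of variation and studies the Sobol' indices of the mean response. The usual estimator draws $n$ inputs (explorations) and runs the model $m$ times at each of them (repetitions). Its variance is of order $1/n$ and its bias of order $1/m$. A budget of $T$ runs thus suggests $n\asymp T^{2/3}$ and $m\asymp T^{1/3}$, as in other nested simulation problems (Gordy and Juneja, 2010; Mazo, 2021).

Kouye and Mazo (2022) pointed out that this calculation does not control the mean squared error (MSE) of the index, which is a ratio with a random denominator. They added a constant $h>0$ to the denominator and bounded the MSE for fixed $h$. They left open the case of vanishing $h$ and the search for a minimax lower bound.

A second line of work removes the bias. The variance of a conditional expectation can be estimated with MSE of order $1/T$ and a bounded number of repetitions (Sun et al., 2011; Goda, 2017; Zhang and Chen, 2026). A third line replaces repetitions by a metamodel (Panin, 2021). These results suggest that the rate $T^{-2/3}$ is a defect of one particular formula. Hence the question studied here: *among all designs and all ways of dividing one statistic by another, is there one that does without the nested loops?*

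For a broad class of ratios, the answer is no. We prove that every accurate estimator in this class contains a nested design, and we determine the smallest possible budget for every smoothness of the mean response. The obstruction comes from the division, and estimators outside the class can avoid it. Clipping a bias-corrected ratio gives the rate $1/T$, and so does a denominator of degree four. The form of the regularization therefore decides whether there is a trade-off at all.

The closest earlier results concern variance components. LaMotte (1973) characterized when a nonnegative unbiased quadratic estimator exists, and Hartung (1981) studied nonnegative estimators of minimum bias for a given design. Owen (2013) found a related obstruction for sums of squares in sensitivity analysis. Our bounds are rates, optimized over the design. They apply to the ratio itself and to polynomials of any fixed degree, and they assume neither unbiasedness nor positivity. For minimax theory within the class of quadratic rules, see Cai and Low (2005). For unrestricted lower bounds on other nested expectations, see Nguyen (2027).

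Section 2 introduces the models. Section 3 defines ratio estimators and states the lower bound, which Section 4 applies to regularized nested Monte Carlo. Section 5 gives the matching algorithm, and Section 6 illustrates the rates. The proofs follow the conclusion.

## 2. Sobol' indices of stochastic models

Let $\mathbf X$ be uniform on $[0,1]^p$, with $p\ge2$. A run of the model at $x$ returns $\varphi(x,Z)$, with an independent copy of $Z$ for each run. The mean response is $Q(x)=\mathbb E\varphi(x,Z)$. Fix a nonempty proper subset $u$ of $\{1,\dots,p\}$, and number the inputs so that $1\in u$ and $2\notin u$. The Sobol' index of $u$ is
$$
S_u=\frac{V_u}{V},\qquad V_u=\operatorname{Var}\mathbb E[Q(\mathbf X)\mid \mathbf X_u],\qquad V=\operatorname{Var}Q(\mathbf X).
$$

Draw independent inputs $\mathbf X^{(1)},\dots,\mathbf X^{(n)}$, and let $U_i$ be the average of $m$ runs at $\mathbf X^{(i)}$. Redraw the coordinates of $\mathbf X^{(i)}$ outside $u$, and let $\widetilde U_i$ be the average of $m$ runs at the new point. The estimator of Kouye and Mazo is
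$$
g_h(\widehat\theta)=\frac{\widehat\theta_3-\widehat\theta_2^2}{\widehat\theta_1-\widehat\theta_2^2+h},
\qquad
\widehat\theta=\frac1n\sum_{i=1}^n\big(U_i^2,\;U_i,\;U_i\widetilde U_i\big). \tag{1}
$$

For $s>0$, let $\underline s$ be the largest integer smaller than $s$. The Hölder ball of smoothness $s$ and radius $L$ consists of the functions whose derivatives of orders $0,\dots,\underline s$ are bounded by $L$, and whose derivatives of order $\underline s$ are $(s-\underline s)$-Hölder with constant $L$. For $s=0$, it consists of all measurable functions bounded by $L$.

Fix $L\ge15$. For $s\ge0$ and $\rho\ge1$, let $\mathcal M_s$ be the class of models such that $Q$ lies in this ball,
$$
V\ge1,\qquad\text{and}\qquad \sup_x\mathbb E\big(\varphi(x,Z)-Q(x)\big)^4\le3\rho^2 .
$$
Thus $\rho$ bounds the level of intrinsic randomness. With $\psi(t)=\sqrt3(2t-1)$, let $\mathcal L\subset\mathcal M_s$ be the class of linear models
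$$
\varphi(x,Z)=a\psi(x_1)+b\psi(x_2)+\sigma\sqrt\rho\,Z,\qquad a,b\in[1,2],\quad\sigma\in[0,1],\quad Z\sim\mathcal N(0,1).
$$

An estimator $\widehat S$ has *accuracy* $\varepsilon>0$ on a class if $\mathbb E(\widehat S-S_u)^2\le\varepsilon^2$ for every model of that class. The letters $c$ and $C$ denote positive constants that may change from line to line. They depend only on $p$, $s$, $L$ and the degree $r$ introduced below.

## 3. Ratio estimators

Fix an integer $r\ge2$. Choose design points $x_1,\dots,x_T\in[0,1]^p$, not necessarily distinct. Choose real polynomials $N$ and $D\not\equiv0$ in $T$ variables, of degree at most $r$. The triple $\omega=((x_t)_t,N,D)$ may be random, but it is drawn before the model is run. With $Y=(\varphi(x_t,Z_t))_{t\le T}$, set
$$
\widehat S=N(Y)/D(Y), \tag{2}
$$
with any convention when $D(Y)=0$. We call (2) a *ratio estimator* with budget $T$ if it satisfies the following assumption, in which $c_0>0$ is a small constant supplied by Theorem 1.

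**Assumption 1.** One of the following conditions holds.

- (a) Almost surely, $D$ has degree at most three.
- (b) Almost surely, $N$ and $D$ have no common factor; and $\mathbb E(D(Y)-V)^2\le c_0^2$ on $\mathcal M_s$.

Condition (a) covers (1) for every $(n,m,h)$. It covers every pick-freeze formula that divides two quadratic statistics, under Monte Carlo, Latin hypercube or quasi-Monte Carlo sampling. It also covers the indices of any metamodel that is linear in the outputs, such as least-squares polynomial chaos on a fixed basis or the kriging mean with fixed hyperparameters. Condition (b) allows denominators of any fixed degree that estimate the variance, even roughly.

### 3.1 Denominators that change sign

We first record a form of the familiar fact that ratios of normal variables have no mean.

**Proposition 1.** *Suppose that $N$ and $D$ have no common factor and that $D$ takes both signs on $\mathbb R^T$. If $Y$ has a positive continuous density, then $\mathbb E|N(Y)/D(Y)|=\infty$.*

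A finite MSE on $\mathcal L$ therefore forces the denominator to keep one sign.

To see why this is costly, suppose that $Q$ takes independent $\mathcal N(0,v)$ values at the design points, and that each point is run $m$ times with noise variance $\rho$. A block of repetitions has covariance matrix $\rho\,\mathrm{Id}+v\mathbf 1\mathbf 1^\top$. This remains a covariance matrix for negative $v$, down to $v=-\rho/m$ (see Nelder, 1954). The mean of $D(Y)$ is a polynomial in $v$. If it is close to $v$ for positive $v$, it is also close to $v$ at $-\rho/m$, where it must be nonnegative. An error of order $\rho/m$ follows.

The proof of the next theorem extends this observation to arbitrary designs and to ratios whose two errors might cancel. Extrapolating a low-degree expectation to fictitious parameter values is an idea familiar from the polynomial method and from sum-of-squares lower bounds (Grigoriev, 2001).

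### 3.2 A lower bound on explorations and repetitions

For an integer $k\ge1$, the *$k$-grid* is the partition of $[0,1]^p$ into $k^p$ cubes of side $1/k$.

**Theorem 1.** *There are constants $c_0,c>0$ with the following property. Let a ratio estimator have accuracy $\varepsilon$ on $\mathcal M_s$ and accuracy $\varepsilon_0\le\varepsilon$ on $\mathcal L$. Let $k$ and $n$ be integers such that*
$$
1\le n\le\min\big(k^p/2,\;c\,k^{-4s}\varepsilon^{-2}\big). \tag{3}
$$
*Then, with probability at least $1/2$, there are $n$ cubes of the $k$-grid that each receive at least $c\rho/\varepsilon_0$ runs.*

When $s=0$, the grid may be arbitrarily fine. With probability at least $1/2$, the conclusion then holds for infinitely many $k$. For large $k$, distinct design points lie in distinct cubes. This proves that the two nested loops are necessary.

**Corollary 1.** *Let a ratio estimator have accuracy $\varepsilon$ on $\mathcal M_0$. With probability at least $1/2$, its design contains $\lfloor c/\varepsilon^2\rfloor$ distinct points, each repeated at least $c\rho/\varepsilon$ times.*

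**Remark 1.** When $D\ge0$, Theorem 1 remains true if $\widehat S$ is clipped to $[0,1]$; see the end of Appendix B. For nonnegative denominators, the bound is thus not caused by rare large values of the ratio.

## 4. Application to regularized nested Monte Carlo estimators

To compare (1) with the lower bound, we need an estimate in which $h$ may vanish.

**Proposition 2.** *For $n\ge2$, $m\ge\rho$, $h\in(0,1]$ and every model in $\mathcal M_0$,*
$$
\mathbb E\big(g_h(\widehat\theta)-S_u\big)^2\le C\Big(\frac1n+\frac{\rho^2}{m^2}+h^2+\frac{e^{-cn}}{h^2}\Big).
$$
*There is a model in $\mathcal M_0$ for which the left-hand side is at least $4^{-n}/h^2$.*

Take $m\asymp(\rho^2T)^{1/3}$, the order proposed heuristically by Kouye and Mazo, and any $h$ with $e^{-cn/4}\le h\le n^{-1/2}$. The MSE is then at most $C(\rho/T)^{2/3}$. By Corollary 1, no ratio estimator improves on this order over $\mathcal M_0$, either in $T$ or in $\rho$.

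One might instead subtract $\widehat\rho/m$ from the denominator of (1), where $\widehat\rho$ is the pooled sample variance of the repetitions that form the $U_i$. For $n,m\ge2$, the quadratic part of the new denominator is indefinite and has rank $nm-1\ge3$. That denominator is therefore irreducible, and it does not divide the numerator. By Proposition 1, the corrected estimator has no mean under Gaussian noise, whatever the value of $h$.

A different regularization does succeed. Let $D_1$ and $D_2$ each be an average of $n$ independent copies of
$$
\tfrac12\big(\varphi(\mathbf X,Z_1)-\varphi(\mathbf X',Z_2)\big)\big(\varphi(\mathbf X,Z_3)-\varphi(\mathbf X',Z_4)\big),
$$
where $\mathbf X'$ is an independent copy of $\mathbf X$. Define $N_0$ in the same way, but redraw the coordinates outside $u$ in the second factor. The three averages are computed independently, so $T=12n$.

**Proposition 3.** *On $\mathcal M_0$, the estimator*
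$$
\frac{N_0(D_1+D_2)}{D_1^2+D_2^2+1/n}
$$
*has MSE at most $C_\rho/T$, where $C_\rho$ depends only on $L$ and $\rho$.*

This denominator has degree four and estimates $2V^2$. Hence the degree in Assumption 1(a) cannot be raised, and the assumption cannot be dropped.

## 5. An algorithm that attains the lower bound

For smooth models, we first fit a metamodel from unrepeated runs, and then apply nested sampling to its residual.

For $v\subset\{1,\dots,p\}$, let $\Pi_v$ be the Hoeffding projection
$$
\Pi_vq(x)=\sum_{w\subset v}(-1)^{|v\setminus w|}\,\mathbb E\,q(x_w,\mathbf X_{\sim w}).
$$
Then $V_u=\sum_{\emptyset\ne v\subset u}\|\Pi_vQ\|_2^2$ and $V=\sum_{v\neq\emptyset}\|\Pi_vQ\|_2^2$.

Let $\mathcal P$ be the space of functions that are polynomial, of degree at most $\lfloor s\rfloor+1$ in each variable, on each cube of the $k$-grid. Let $K$ be the kernel of the orthogonal projection onto $\mathcal P$, and let $P$ be the projection of $Q$.

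**Algorithm 1.** *Inputs:* integers $k$ and $m$. Set $n=k^p$.

1. Run the model once at each of $nm$ independent uniform points $\mathbf X'_t$, with outputs $Y'_t$. Set $\widehat P=(nm)^{-1}\sum_tY'_t\,K(\cdot,\mathbf X'_t)$.
2. Draw new independent uniform points $\mathbf X^{(1)},\dots,\mathbf X^{(n)}$. For each $i$ and each $w\subset\{1,\dots,p\}$, make $m$ runs. In each run, take the coordinates in $w$ from $\mathbf X^{(i)}$ and draw the others afresh. Let $A_{i,w}$ be the average, over these runs, of the output minus the value of $\widehat P$ at the input.
3. For each $v\ne\emptyset$, compute
$$
D_v=\|\Pi_v\widehat P\|_2^2+\frac1n\sum_{i=1}^n\Big(\sum_{w\subset v}(-1)^{|v\setminus w|}A_{i,w}\Big)^2 .
$$
4. Return $\widehat S_u=\sum_{\emptyset\ne v\subset u}D_v\big/\sum_{v\ne\emptyset}D_v$. If all the $D_v$ vanish, replace them by $1$ in this formula.

The budget is $(2^p+1)nm$. The runs with $w=\{1,\dots,p\}$ are exact repetitions. Each $D_v$ is a nonnegative quadratic form in the outputs, so Assumption 1(a) holds. The estimated shares $D_v/\sum_{v'}D_{v'}$ are nonnegative and sum to one, and no parameter $h$ is needed.

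**Theorem 2.** *For every model in $\mathcal M_s$, Algorithm 1 satisfies*
$$
\mathbb E(\widehat S_u-S_u)^2\le C\Big(\frac{\rho}{nm}+\frac{\rho^2}{m^2}+\frac{\beta^4}{n}\Big),\qquad \beta=\|Q-P\|_\infty .
$$
*Moreover, $\beta\le Cn^{-s/p}$ on $\mathcal M_s$, and $\beta=0$ on $\mathcal L$.*

Together, the two theorems determine the budget up to constants.

**Corollary 2.** *Let $0<\varepsilon_0\le\varepsilon\le c$. The smallest budget of a ratio estimator with accuracy $\varepsilon$ on $\mathcal M_s$ and accuracy $\varepsilon_0$ on $\mathcal L$ is of exact order*
$$
\frac{\rho}{\varepsilon_0}\Big(\frac1{\varepsilon_0}+\varepsilon^{-2p/(p+4s)}\Big). \tag{4}
$$
*In particular, for $T\ge C\rho$, with the infimum taken over ratio estimators with budget $T$,*
$$
\inf_{\widehat S}\ \sup_{\mathcal M_s}\ \mathbb E(\widehat S-S_u)^2\asymp\Big(\frac\rho T\Big)^{\frac{2(p+4s)}{3p+4s}}+\frac\rho T .
$$

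In the algorithm that attains (4), the first factor is the number of repetitions and the second is the number of repeated inputs.

## 6. Illustrations

The following are consequences of the results above, with $\rho$ held fixed.

### Smooth models

For $s\le p/4$, the optimal rate is attained with $n\asymp T^{2p/(3p+4s)}$.

| Smoothness | Repeated inputs $n$ | Repetitions $m$ | Optimal MSE |
|---|---|---|---|
| $s=0$ | $T^{2/3}$ | $T^{1/3}$ | $T^{-2/3}$ |
| $s=p/8$ | $T^{4/7}$ | $T^{3/7}$ | $T^{-6/7}$ |
| $s\ge p/4$ | $T^{1/2}$ | $T^{1/2}$ | $T^{-1}$ |

Up to $s=p/4$, smoother models thus call for more repetitions. The same threshold is classical for quadratic functionals (Bickel and Ritov, 1988), where the rate below it is different.

Evenly spread designs need twice as much smoothness. Let $s>0$, and suppose that, for every $k$, each cube of the $k$-grid receives at most $C(1+T/k^p)$ runs. Theorem 1 with $n=1$ and $k\asymp\varepsilon^{-1/(2s)}$ gives $T\ge c\,\varepsilon^{-1-p/(2s)}$ for small $\varepsilon$. On such designs, the rate $1/T$ requires $s\ge p/2$.

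### Linear models

A ratio estimator cannot adapt to easy models. If its MSE is $O(T^{-2/3})$ on $\mathcal M_0$, then (4) shows that its worst MSE on $\mathcal L$ is also of order $T^{-2/3}$. If its MSE is $O(1/T)$ on $\mathcal L$, then its worst MSE on $\mathcal M_0$ is at least of order $T^{-1/2}$. Algorithm 1 with $n\asymp m$ attains this second pair of rates.

## 7. Conclusion

For ratio estimators, both loops of nested Monte Carlo are necessary, and the optimal budget is given by (4). Without smoothness, the regularized nested estimator is optimal in this class. With smoothness, nested sampling should be applied to the residual of a metamodel. The rate $1/T$ on rough models requires leaving the class, for instance as in Proposition 3.

The lower bound does not cover degrees that grow with $T$, common random numbers, or designs and coefficients chosen from the outputs. The last case includes a pilot stage for selecting $m$. It would be useful to quantify how much each of these relaxations can gain.

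## A. Proof of Proposition 1

Write $y=(y_1,y')$. After an affine change of coordinates, $D(-1,y')<0<D(1,y')$ for all $y'$ in a nonempty open set $O$. For such $y'$, the polynomial $D(\cdot,y')$ has a zero in $(-1,1)$.

By Gauss's lemma, $N$ and $D$ are coprime in $\mathbb R(y')[y_1]$. Hence $AN+BD=F(y')$ for some polynomials $A$, $B$ and $F\not\equiv0$. For almost every $y'\in O$ we have $F(y')\ne0$, so $N(\cdot,y')$ does not vanish at that zero. Then $\int_{-1}^1|N/D|\,dy_1=\infty$. The density of $Y$ is bounded below on compact sets, and Tonelli's theorem concludes. ∎

## B. Proof of Theorem 1

The constant $c_0\le1/2$ will be taken sufficiently small. In Lemma B.1 and Steps 1–4, $c$ and $C$ do not depend on it.

### A family of models

Let $\phi$ be the second derivative in $x_2$ of a smooth function with compact support in $(0,1)^p$, normalized so that $\int\phi^2=1$. Put $J=k^p$. Let $\phi_j$ be $\phi$ carried onto the $j$th cube by dilation and translation, so that $\int\phi_j^2=1/J$.

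Set $\delta=c_1k^{-s}$. Here $c_1\in(0,1]$ is chosen so that $\delta\sum_j\xi_j\phi_j$ lies in the Hölder ball of radius $1$ for all $k$ and all $\xi\in[-1,1]^J$. Then the models
$$
\varphi(x,Z)=a\psi(x_1)+b\psi(x_2)+\delta\sum_{j=1}^J\xi_j\phi_j(x)+\sigma\sqrt\rho\,Z,
$$
with $a,b,\sigma,Z$ as in $\mathcal L$, belong to $\mathcal M_s$. For fixed values of the other coordinates, each $\phi_j$ is orthogonal to the affine functions of $x_2$. Therefore
$$
V_u=a^2,\qquad V=a^2+b^2+\frac{\delta^2}J\sum_j\xi_j^2\in[2,9].
$$
Put $\kappa=\delta^2/\sqrt n\le1$. We take the constant in (3) to be at most $c_0^2c_1^4$, so that
$$
\varepsilon_0\le\varepsilon\le c_0\kappa. \tag{5}
$$

For $\mu\in\mathbb R^r$, let $p_\mu$ be the polynomial of degree at most $r$ such that $\int_{-1}^1p_\mu=1$ and $\int_{-1}^1x^ip_\mu(x)\,dx=\mu_i$ for $1\le i\le r$. It depends affinely on $\mu$. Let $\mu^*$ be the vector of moments of the uniform law on $[-1,1]$. Choose $\tau>0$ such that $1/4\le p_\mu\le3/4$ on $[-1,1]$ whenever $|\mu-\mu^*|_\infty\le2\tau$. Define the box
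$$
\Theta=\big\{\vartheta=(a,b,\sigma,\mu,\Delta):\ a,b\in[1,2],\ \sigma\in[0,1],\ |\mu-\mu^*|_\infty\le\tau,\ |\Delta|_\infty\le\tau\big\}\subset\mathbb R^{2r+3}.
$$

Let $I$ be a set of $n$ cubes. For $\vartheta\in\Theta$, write $\mathbb E_\vartheta$ for the expectation when $Z\sim\mathcal N(0,\mathrm{Id}_T)$ and the $\xi_j$ are independent of $Z$ and of each other, with densities $p_{\mu+\mathbf 1_I(j)\Delta/\sqrt n}$.

Let $\pi$ be the law obtained by taking $\Delta=0$ and $(a,b,\sigma,\mu)$ uniform on its range. It does not depend on $I$. Let $\pi_0$ be the same law with $\xi$ replaced by $0$. Denote the norms of $L^2(\pi)$ and $L^2(\pi_0)$ by $\|\cdot\|$ and $\|\cdot\|_0$.

**Lemma B.1.** *Let $F$ be a polynomial of degree at most $2r+2$ in $(a,b,\sigma,\xi,Z)$.*

1. *For every $I$ and every $\vartheta\in\Theta$, $\mathbb E_\vartheta F^2\le C\|F\|^2$.*
2. *We have $\pi(|F|\ge\|F\|/2)\ge c$.*
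3. *When $F$ is divided by $V$, as polynomials in $b$, the quotient and the remainder have norms at most $C\|F\|$.*

*Statements 2 and 3 also hold for $\pi_0$ and $\|\cdot\|_0$.*

### Step 1: fixing the design

By Fubini's theorem and Markov's inequality, with probability at least $1/2$ the triple $\omega$ satisfies
$$
\|\widehat S-S_u\|^2\le6\varepsilon^2,\qquad\|\widehat S-S_u\|_0^2\le6\varepsilon_0^2,
$$
and, in case (b), $\|D-V\|^2\le6c_0^2$. Fix such an $\omega$. Let $I$ consist of $n$ cubes receiving the most runs. Let $M$ be the largest number of runs in a cube outside $I$. It suffices to prove that $M\ge c\rho/\varepsilon_0$.

In case (a), cancel the common factors of $N$ and $D$. Since $\sigma>0$ almost surely, this changes $\widehat S$ only on a null set. In both cases, Proposition 1 now shows that $D$ keeps one sign.

In case (b), we have $D\ge0$ because $\|D-V\|<2\le V$. In case (a), we change the signs of $N$ and $D$ if necessary to get $D\ge0$. Its degree is then at most two, since every cubic takes both signs.

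### Step 2: the denominator is nearly divisible by $V$

Regard $N(Y)$ and $D(Y)$ as polynomials in $(a,b,\sigma,\xi,Z)$. The polynomial
$$
W=VN-a^2D=VD\,(\widehat S-S_u)
$$
has degree at most $2r+2$. By Lemma B.1, $|W|\ge\|W\|/2$ with $\pi$-probability at least $c$. By Chebyshev's inequality, the bounds $|D|\le C\|D\|$ and $|\widehat S-S_u|\le C\varepsilon$ hold together with probability at least $1-c/2$. These events intersect, so $\|W\|\le C\varepsilon\|D\|$.

Divide $D$ by $V$ in the variable $b$:
$$
D=VG+R,\qquad \deg_bR\le1.
$$
Then $W=V(N-a^2G)-a^2R$, so $-a^2R$ is the remainder of $W$. Since $a\ge1$, Lemma B.1 gives the first of the bounds
$$
\|R\|\le C\varepsilon\|D\|,\qquad\|R\|_0\le C\varepsilon_0\|D\|_0. \tag{6}
$$
The second follows by the same argument under $\pi_0$.

In case (a), $G$ is the coefficient of $b^2$ in $D$, which is a nonnegative constant. We have $\|D\|\le9G+C\varepsilon\|D\|$. For small $c_0$, (5) gives $0<\|D\|\le18G$. Dividing $N$ and $D$ by $G$, we may assume that $G=1$.

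In case (b), $G-1$ is the quotient of $D-V$ by $V$, and Lemma B.1 applies. In both cases,
$$
\|D\|\le C,\qquad\|G-1\|\le Cc_0,\qquad\|R\|\le C\varepsilon. \tag{7}
$$

### Step 3: extrapolation

The polynomial $D$ has degree at most $r$ in $(a,b,\xi)$. So do $G$ and $R$, because $V$ is homogeneous in these variables and monic in $b$.

For $F\in\{D,G,R,V\}$, define $\overline F(\vartheta)$ by integrating out $Z$ and replacing, in every monomial, each power $\xi_j^i$ with $i\ge1$ by $\mu_i+\mathbf 1_I(j)\Delta_i/\sqrt n$. Then $\overline F$ is a polynomial on $\mathbb R^{2r+3}$ whose degree is bounded in terms of $r$. It equals $\mathbb E_\vartheta F$ on $\Theta$.

All norms on this space of polynomials are equivalent. By (7) and Lemma B.1, the coefficients of $\overline D$ are at most $C$ in absolute value, and those of $\overline G-1$ are at most $Cc_0$.

Define $\Gamma=\overline D-\overline V\,\overline G$. On $\Theta$,
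$$
\Gamma=\operatorname{Cov}_\vartheta(V,G-1)+\mathbb E_\vartheta R,\qquad\operatorname{Var}_\vartheta V\le\delta^4/J\le\kappa^2 .
$$
The Cauchy–Schwarz inequality, (5) and (7) give $|\Gamma|\le Cc_0\kappa$ on $\Theta$. Hence all coefficients of $\Gamma$ are at most $Cc_0\kappa$ in absolute value.

Setting $\mu=\Delta=0$ amounts to setting $\xi=0$. The bound on $\overline D$ therefore gives $\mathbb E_{\pi_0}D\le C$. As $D\ge0$, statement 2 of Lemma B.1 gives $\|D\|_0\le C$. Moreover, $\Gamma(a,b,\sigma,0,0)=\overline R(a,b,\sigma,0,0)$. By (6) and Jensen's inequality, this polynomial has $L^2$ norm at most $C\varepsilon_0$ on $[1,2]^2\times[0,1]$. Its coefficients are thus at most $C\varepsilon_0$.

Consequently, for $(\mu,\Delta)$ in any bounded set that depends only on $r$,
$$
\Gamma(0,0,1,\mu,\Delta)\le C\varepsilon_0+Cc_0\kappa\big(|\mu|_\infty+|\Delta|_\infty\big),\qquad \overline G(0,0,1,\mu,\Delta)\ge1-Cc_0. \tag{8}
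$$

### Step 4: a negative variance component

For real $t$, put $\mu_i(t)=(i-1)!!\,(t/\sqrt n)^{i/2}$ for even $i$, and $\mu_i(t)=0$ for odd $i$. Set
$$
\Delta(t)=-\sqrt n\,\mu(t),\qquad\vartheta_t=(0,0,1,\mu(t),\Delta(t)).
$$
For $|t|\le1$, we have
$$
|\mu(t)|_\infty+|\Delta(t)|_\infty\le C|t|,\qquad\overline V(\vartheta_t)=\kappa t\,(1-n/J).
$$

For $t\ge0$, these moments describe $\xi_j=0$ for $j\in I$ and $\xi_j\sim\mathcal N(0,t/\sqrt n)$ for $j\notin I$. Writing $f_j=(\phi_j(x_1),\dots,\phi_j(x_T))^\top$, we get
$$
\overline D(\vartheta_t)=\int D\;d\mathcal N(0,\Sigma_t),\qquad\Sigma_t=\rho\,\mathrm{Id}_T+\kappa t\sum_{j\notin I}f_jf_j^\top . \tag{9}
$$
Centered Gaussian moments are polynomials in the covariance matrix. Both sides of (9) are therefore polynomials in $t$, and (9) persists for negative $t$ as long as $\Sigma_t$ is positive semidefinite.

The vectors $f_j$ have disjoint supports, and $|f_j|^2\le M\|\phi\|_\infty^2$ for $j\notin I$. We may thus take $t=-\eta$, where
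$$
\eta=\min\Big(1,\ \frac{\rho}{\kappa M\|\phi\|_\infty^2}\Big),
$$
with $\eta=1$ if $M=0$. Since $D\ge0$ and $n\le J/2$, (8) and (9) give, for small $c_0$,
$$
0\le\overline D(\vartheta_{-\eta})\le-\frac{\kappa\eta}2(1-Cc_0)+C\varepsilon_0+Cc_0\kappa\eta .
$$
For small $c_0$, it follows that $\kappa\eta\le C\varepsilon_0$. By (5), $\eta\le Cc_0<1$, so the minimum defining $\eta$ is its second term. Hence $\rho/M\le C\varepsilon_0$. ∎

### Proof of Lemma B.1

We use the standard induction behind Bonami's lemma (O'Donnell, 2014, Section 9.1). Put $d=2r+2$, and fix $\vartheta\in\Theta$ with $\Delta=0$. Write $|\cdot|_2$ and $|\cdot|_4$ for the $L^2$ and $L^4$ norms under $\mathbb E_\vartheta$.

The variables $\xi_j$ and $Z_t$ are independent. The orthonormal polynomials $P_1,\dots,P_d$ of each of them satisfy $|P_i|_4\le B$, where $B\ge1$ depends only on $r$. We claim that every polynomial $F$ of degree at most $\ell\le d$ in these variables satisfies
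$$
|F|_4^2\le(4dB^2)^\ell\,|F|_2^2 .
$$

We argue by induction on the number of variables. Let $\zeta$ be the last one. Write $F=F_0+F'$ with $F'=\sum_{i\ge1}P_i(\zeta)F_i$. The $F_i$ do not involve $\zeta$, and they have degree at most $\ell-1$ for $i\ge1$. Since $\mathbb E_\vartheta F_0^3F'=0$ and $4F_0F'^3\le2F_0^2F'^2+2F'^4$,
$$
|F|_4^4\le|F_0|_4^4+8|F_0|_4^2|F'|_4^2+3|F'|_4^4\le\big(|F_0|_4^2+4|F'|_4^2\big)^2 .
$$
The induction hypothesis bounds $|F_0|_4$ and gives
$$
|F'|_4^2\le dB^2\sum_{i\ge1}|F_i|_4^2\le\tfrac14(4dB^2)^{\ell}\,|F'|_2^2 .
$$
The claim follows, since $|F|_2^2=|F_0|_2^2+|F'|_2^2$.

Now let $F$ be as in the lemma. For $\Delta=0$, $\mathbb E_\vartheta F^2$ is a polynomial of bounded degree in $(a,b,\sigma,\mu)$, nonnegative on a fixed box. Its maximum there is at most $C$ times its average $\|F\|^2$. Thus $\mathbb E_\vartheta F^4\le C\|F\|^4$ when $\Delta=0$. Averaging and applying the Paley–Zygmund inequality to $F^2$ gives statement 2.

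The likelihood ratio of $(\mu,\Delta)$ with respect to $(\mu,0)$ is a product of $n$ independent factors, each with second moment at most $1+C/n$. Its second moment is at most $e^C$. Statement 1 follows from the Cauchy–Schwarz inequality and the fourth-moment bound.

For statement 3, fix all variables except $b$, which is uniform on $[1,2]$ and independent of them. Then $V=b^2+\lambda$ with $\lambda\in[1,5]$. Taking the quotient or the remainder is a linear map on the polynomials in $b$ of degree at most $d$, with norm bounded uniformly in $\lambda$. Integrating over the other variables proves the statement. The same arguments apply with $\xi=0$. ∎

### Proof of Remark 1

When $D\ge0$ is given, neither the cancellation of factors nor Proposition 1 is needed. The accuracy is then used only in Step 2, through the event that the error is at most $C\varepsilon$, or $C\varepsilon_0$ under $\pi_0$. Under both laws, $S_u\in[1/6,4/5]$. For small $c_0$, the clipped and unclipped estimators coincide on that event, so the proof is unchanged. ∎

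## C. Proofs of Propositions 2 and 3

### Proof of Proposition 2

Since $m\ge\rho$, the fourth moments of $U_i$ and $\widetilde U_i$, conditionally on all inputs, are at most $C$. The statistics $\widehat\theta_2$ and $\widehat\theta_3$ are unbiased for $\mathbb EQ$ and $V_u+(\mathbb EQ)^2$. The bias of $\widehat\theta_1$ for $\mathbb EQ^2$ is at most $\sqrt3\rho/m$. With $\widehat V_u=\widehat\theta_3-\widehat\theta_2^2$ and $\widehat V=\widehat\theta_1-\widehat\theta_2^2\ge0$, it follows that
$$
\mathbb E(\widehat V_u-V_u)^2+\mathbb E(\widehat V-V)^2\le C\big(1/n+\rho^2/m^2\big). \tag{10}
$$

Let $\ell=\lfloor n/2\rfloor$, $\zeta_j=(U_{2j-1}-U_{2j})^2$ and $B=\{\sum_{j\le\ell}\zeta_j\le\ell\}$. Outside $B$, we have $\widehat V\ge\sum_j\zeta_j/(2n)\ge1/6$. By (10), the contribution of $B^c$ to the MSE is at most $C(1/n+\rho^2/m^2+h^2)$.

We have $\mathbb E\zeta_j\ge2$ and $\mathbb E\zeta_j^2\le C$. For a small constant $t>0$, this gives $\mathbb Ee^{-t\zeta_j}\le1-2t+Ct^2\le e^{-3t/2}$. Use $\mathbf 1_B\le\exp(t\ell-t\sum_j\zeta_j)$, and omit from the sum the pair that contains $i$, if any. Independence then yields $\mathbb E[(1+U_i^4)\mathbf 1_B]\le Ce^{-cn}$ for every $i$.

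Given the inputs and the $U_i$, the second moment of $\widehat V_u$ is at most $Cn^{-1}\sum_i(1+U_i^4)$. Since $|g_h(\widehat\theta)|\le|\widehat V_u|/h$, the contribution of $B$ is at most $Ce^{-cn}/h^2$.

For the last statement, take the noiseless model $Q(x)=1+2\cdot\mathbf 1\{x_2>1/2\}$, for which $V=1$ and $S_u=0$. With probability $4^{-n}$, all the $U_i$ equal $1$ and all the $\widetilde U_i$ equal $3$. On that event, $g_h(\widehat\theta)=2/h$. ∎

### Proof of Proposition 3

The statistics $N_0$, $D_1$ and $D_2$ have means $V_u$, $V$ and $V$, and variances at most $C_\rho/n$. By the Cauchy–Schwarz inequality, the squared error is at most
$$
\frac{(N_0-S_uD_1)^2+(N_0-S_uD_2)^2+1/n}{D_1^2+D_2^2+1/n}.
$$
The event $\max(|D_1|,|D_2|)\ge1/2$ thus contributes at most $C_\rho/n$ to the MSE. Its complement is independent of $N_0$ and has probability at most $C_\rho/n^2$, by Chebyshev's inequality and independence. On the complement, the displayed bound is at most $Cn(1+N_0^2)$. It too contributes at most $C_\rho/n$. ∎

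## D. Proofs of Theorem 2 and Corollary 2

### Proof of Theorem 2

The kernel $K(x,x')$ vanishes unless $x$ and $x'$ lie in the same cube, and $|K|\le Cn$. The projection onto $\mathcal P$ is therefore bounded in the supremum norm. Taylor's formula on each cube gives $\beta\le Ck^{-s}$. Affine functions belong to $\mathcal P$, so $\beta=0$ on $\mathcal L$.

Put $e=\widehat P-P$ and $q=Q-\widehat P$. For each $x$, the variables $Y'_tK(x,\mathbf X'_t)$ have mean $P(x)$, second moment at most $C\rho n$ and fourth moment at most $C\rho^2n^3$. Expanding the fourth moment of their centered average and integrating over $x$ gives
$$
\mathbb E\|e\|_4^4\le C\rho^2/m^2,\qquad\mathbb E\|q\|_4^4\le C\big(\beta^4+\rho^2/m^2\big). \tag{11}
$$

Fix $v\neq\emptyset$. Given $\widehat P$ and $\mathbf X^{(i)}$, the variable $A_{i,w}$ is an average of $m$ independent terms with mean $\int q(\mathbf X^{(i)}_w,x_{\sim w})\,dx_{\sim w}$. Hence
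$$
\sum_{w\subset v}(-1)^{|v\setminus w|}A_{i,w}=\Pi_vq(\mathbf X^{(i)})+\gamma_i,
$$
where $\gamma_i$ is conditionally centered and
$$
\mathbb E\gamma_i^4\le Cm^{-2}\big(\rho^2+\mathbb E\|q\|_4^4\big)\le C\rho^2/m^2 .
$$
Given $\widehat P$, these sums are independent and identically distributed over $i$. Since $\Pi_v$ is bounded on $L^4$, (11) yields
$$
\mathbb E\operatorname{Var}(D_v\mid\widehat P)\le\frac Cn\Big(\beta^4+\frac{\rho^2}{m^2}\Big). \tag{12}
$$

The space $\mathcal P$ is stable under the orthogonal projection $\Pi_v$, and so is $\mathcal P^\perp$. Since $P,e\in\mathcal P$ and $Q-P\in\mathcal P^\perp$,
$$
\begin{aligned}
\mathbb E[D_v\mid\widehat P]&=\|\Pi_v(P+e)\|_2^2+\|\Pi_v(Q-P-e)\|_2^2+\mathbb E[\gamma_1^2\mid\widehat P]\\
&=\|\Pi_vQ\|_2^2+2\langle\Pi_vP,e\rangle+2\|\Pi_ve\|_2^2+\mathbb E[\gamma_1^2\mid\widehat P].
\end{aligned}
$$
The last two terms have second moments at most $C\rho^2/m^2$. The inner product is the centered average of the $nm$ variables $Y'_t\,\Pi_vP(\mathbf X'_t)$, so its variance is at most $C\rho/(nm)$. Together with (12), this gives
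$$
\mathbb E\big(D_v-\|\Pi_vQ\|_2^2\big)^2\le C\Big(\frac\rho{nm}+\frac{\rho^2}{m^2}+\frac{\beta^4}n\Big).
$$

Finally, let $N=\sum_{\emptyset\ne v\subset u}D_v$ and $D=\sum_{v\ne\emptyset}D_v$. We have $\widehat S_u\in[0,1]$ and $\widehat S_uD=N$, even when $D=0$. Thus
$$
V(\widehat S_u-S_u)=(N-V_u)-\widehat S_u(D-V),
$$
and $V\ge1$ concludes. ∎

### Proof of Corollary 2

*Upper bound.* Apply Theorem 2 with $m=\lceil C\rho/\varepsilon_0\rceil$. Take for $n$ the smallest $p$th power exceeding $C(\varepsilon_0^{-1}+\varepsilon^{-2p/(p+4s)})$. For $C$ large enough, both accuracies are attained, with a budget of order (4).

*Lower bound.* Apply Theorem 1 with $k=\lfloor c'\varepsilon^{-2/(p+4s)}\rfloor$ and $n=\lfloor k^p/2\rfloor$. Condition (3) holds if $c'$, and then $\varepsilon$, are small enough. This gives $T\ge c\rho\,\varepsilon_0^{-1}\varepsilon^{-2p/(p+4s)}$.

For the other term of (4), compare the linear models with $(a,b,\sigma)=(1,1,1)$ and $(1+t,1,1)$, where $t=56\varepsilon_0\le1$. Their indices differ by at least $t/7=8\varepsilon_0$. By Chebyshev's inequality, the estimator distinguishes them with both error probabilities at most $1/16$. The Kullback–Leibler divergence between the two laws of $(\omega,Y)$ is at most $3Tt^2/(2\rho)$. Pinsker's inequality then gives $T\ge c\rho/\varepsilon_0^2$.

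This proves (4). The minimax rate follows by taking $\varepsilon_0=\varepsilon$ and solving for $\varepsilon$. ∎
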